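\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\IV}{\mathit{IV}}
\newcommand{\IQ}{\mathit{IQ}}
\newcommand{\hIV}{\widehat{\mathit{IV}}_h}
\newcommand{\hIQ}{\widehat{\mathit{IQ}}_h}
\newcommand{\RV}{\mathit{RV}_h}
\newcommand{\RQ}{\mathit{RQ}_h}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of the limit theorem for the threshold\\
estimator of integrated variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cont and Mancini on the threshold
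estimator of integrated variance for a Brownian semimartingale with L\'evy
jumps. With a suitable threshold, the studentized error is asymptotically
Gaussian if the activity index $\alpha$ of the jumps is less than one, and
tends to $+\infty$ almost surely otherwise. Both conclusions follow from the
first two conditional moments of a single truncated square. The argument also
shows that the published range of thresholds $h^\beta$ in the Gaussian case is
too large: the limit holds for $\beta>1/(2-\alpha)$ and fails for every other
exponent in that range.
\end{abstract}

\section{Introduction}

When a price is modeled by a \textit{semimartingale with jumps} and sampled at
high frequency, the variance of its continuous part can be estimated by
discarding the large increments and summing the squares of the others
\cite{Man09}. Small jumps survive this operation, and their effect depends on
how numerous they are. Cont and Mancini (\cite{CM}, Theorem 3.5) expressed this
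as a dichotomy for L\'evy jumps and an arbitrary cadlag volatility: the
studentized error has a Gaussian limit if the jumps have finite variation, and
diverges if they have infinite variation. Their two tests for pathwise
properties rest on this result.

The proof in \cite{CM} uses four lemmas on the truncated increments, a separate
analysis of the quarticity, a central limit theorem for the small jumps, and
discretization estimates for jump processes taken from other papers. The
Gaussian case has also been treated, for more general jumps, by comparing the
estimator with the realized variance of the continuous part; see \cite{Jac08},
\cite{JP12}, Chapter 13, and the outline in \cite{Bib}. Divergence needs a
\textit{lower} bound on the contribution of the jumps, which those estimates do
not supply. The exact order of this contribution, and expansions of it, are
known for stable and stable-like jumps \cite{Man11,AG,BFH}.

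Here, we keep the comparison with the continuous part, together with the usual
splitting of the jumps at a level proportional to the cutoff, and make the
comparison two-sided. All effects of the truncation on one increment are
confined to a single event, and the resulting moment bounds give the entire
theorem. Almost sure divergence is deduced by the classical exponential method
for martingales (see, e.g., \cite{Fre}), applied to the numerator and the
denominator together. Apart from textbook stochastic calculus, we quote only the
limit theorem for the realized variance and quarticity of a \textit{continuous}
process, which involves neither jumps nor a threshold and also underlies the
proof in \cite{CM}.

After fixing the model (Section \ref{defs}), we state the moment bounds and the
theorem (Section \ref{clt}). The statement printed in \cite{CM} needs one
correction, since its Gaussian case admits some thresholds for which the
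conclusion is false. We prove the conclusion for all the remaining thresholds
and disprove it for these (Section \ref{choice}). The proofs are in the
Appendix.

\section{Definitions and notation}\label{defs}

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},P)$ satisfy the usual
conditions. It carries an $(\mathcal F_t)$-Brownian motion $W$ and an
$(\mathcal F_t)$-Poisson random measure $\mu$ with intensity
$\nu(\dd x)\,\dd t$, where $\nu$ is a L\'evy measure. With $\tilde\mu$ the
compensated measure, the observed process is $X=x_0+X_0+L$, where
\[
X_{0t}=\int_0^t a_s\,\dd s+\int_0^t\sigma_s\,\dd W_s,\qquad
L_t=\int_0^t\!\!\int_{|x|\le1}x\,\tilde\mu(\dd x,\dd s)
   +\int_0^t\!\!\int_{|x|>1}x\,\mu(\dd x,\dd s).
\]
The coefficients $a$ and $\sigma$ are adapted and cadlag, and may depend on both
$W$ and $L$. The \textit{integrated variance} and \textit{integrated quarticity}
are $\IV=\int_0^T\sigma_s^2\,\dd s$ and $\IQ=\int_0^T\sigma_s^4\,\dd s$. We write
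$f\asymp g$ if $f/g$ stays between two positive constants. The hypothesis on the
jumps is that of \cite{CM}.

\begin{assumption}\label{A1}
For some $\alpha\in[0,2[$,
\[
\eta^2(u):=\int_{|x|\le u}x^2\,\nu(\dd x)\asymp u^{2-\alpha}
\qquad\text{as }u\to0.
\]
\end{assumption}

The value $\alpha=2$, formally allowed in \cite{CM}, cannot occur because
$\eta^2(u)\to0$. Throughout, $K$ is a finite constant which may change from line
to line. Assumption \ref{A1} implies
\begin{equation}\label{tail}
\lambda(u):=\nu\{|x|>u\}\le Ku^{-\alpha}\ln(2/u),\qquad 0<u\le1.
\end{equation}
Indeed, $\{u<|x|\le1\}$ is covered by at most $K\ln(2/u)$ sets
$\{v<|x|\le2v\}$ with $u\le v\le1$, each of mass at most
$v^{-2}\eta^2(2v)\le Ku^{-\alpha}$.

The observation times are $t_i=ih$, with $h=T/n$, and limits are taken as
$n\to\infty$. We set $\Delta_iY=Y_{t_i}-Y_{t_{i-1}}$ and
$\Delta Y_t=Y_t-Y_{t-}$ for any process $Y$, and
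$E_{i-1}=E[\,\cdot\mid\mathcal F_{t_{i-1}}]$. Stable convergence in law,
$Y_n\stackrel{st}{\to}Y$, means that $E[Uf(Y_n)]\to E[Uf(Y)]$ for all bounded
$\mathcal F$-measurable $U$ and bounded continuous $f$, the limit being defined
on an extension of the space. By $\mathcal N$ we denote a standard Gaussian
variable independent of $\mathcal F$.

\section{Limit theorem for the threshold estimator}\label{clt}

As in \cite{CM}, the threshold for the squared increments is $r_h=h^\beta$, with
\begin{equation}\label{range}
\frac1{2-\alpha/2}<\beta<1.
\end{equation}
Put $\eps=\sqrt{r_h}$ and $\ell=\ln(1/h)$. Condition \eqref{range} says that
$h/\eps^2$ and $\eps^{4-\alpha}/h$ are both positive powers of $h$. In terms of
the truncated increments $V_i=\Delta_iX\,I_{\{|\Delta_iX|\le\eps\}}$, the
\textit{threshold estimators} and the studentized error are
\[
\hIV=\sum_{i=1}^nV_i^2,\qquad
\hIQ=\frac1{3h}\sum_{i=1}^nV_i^4,\qquad
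Z_h=\frac{\hIV-\IV}{\sqrt{2h\hIQ}},
\]
with $Z_h=0$ if $\hIQ=0$. Their counterparts for the continuous process $X_0$
are $\RV=\sum_i(\Delta_iX_0)^2$ and $\RQ=(3h)^{-1}\sum_i(\Delta_iX_0)^4$. It is
classical that, for adapted cadlag $a$ and $\sigma$,
\begin{equation}\label{classical}
\frac{\RV-\IV}{\sqrt h}\stackrel{st}{\to}\sqrt{2\IQ}\,\mathcal N,
\qquad \RQ\stackrel P\to\IQ;
\end{equation}
see \cite{JP12}, Theorem 5.4.2, and \cite{Jac08}, Theorem 2.4(i), respectively.
We therefore study
\[
D_i:=V_i^2-(\Delta_iX_0)^2 .
\]
The next lemma contains all the work on the jumps.

\begin{Lemma}\label{moments}
Assume \textup{\ref{A1}} and \eqref{range}, and let $a$ and $\sigma$ be bounded.
There is a constant $c>0$, depending only on $\nu$, such that for small $h$ and
all $i=1,\ldots,n$,
\[
c\,h\eps^{2-\alpha}\le E_{i-1}[D_i]\le Kh\eps^{2-\alpha}\ell,
\qquad E_{i-1}[D_i^2]=\mathrm o(h^2).
\]
All bounds are deterministic and uniform in $i$.
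\end{Lemma}

Thus, on the scale $\sqrt h$, the jumps add no fluctuation. They add a positive
bias whose size, up to a logarithm, is
\[
\rho_h:=\eps^{2-\alpha}/\sqrt h=h^{(\beta(2-\alpha)-1)/2}.
\]
From here on, $a$ and $\sigma$ need not be bounded.

\begin{Proposition}\label{compare}
Under \textup{\ref{A1}} and \eqref{range}, we have $\hIQ\stackrel P\to\IQ$ and,
for every $\delta>0$,
\begin{equation}\label{bias}
P\biggl\{cT\rho_h-\delta\le\frac{\hIV-\RV}{\sqrt h}
\le\rho_h\ell^2+\delta\biggr\}\to1.
\end{equation}
\end{Proposition}

The three cases of the theorem correspond to $\rho_h\to0$, $\rho_h\to\infty$ and
$\rho_h=1$.

\begin{Theorem}\label{main}
Assume \textup{\ref{A1}} and \eqref{range}.
\begin{enumerate}
\item[\textup{(a)}] If $\alpha<1$, $\beta>1/(2-\alpha)$ and $\IQ>0$ a.s., then
$Z_h\stackrel{st}{\to}\mathcal N$.
\item[\textup{(b)}] If $\alpha\ge1$, or more generally if $\beta<1/(2-\alpha)$,
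then $Z_h\to+\infty$ almost surely.
\item[\textup{(c)}] If $\beta=1/(2-\alpha)$, then $\limsup P\{Z_h<0\}<1/2$. In
particular, $Z_h$ does not converge in law to $\mathcal N$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Almost sure divergence for $\alpha\ge1$ is asserted in \cite{CM}, but the
remainder terms there are controlled in probability. Our proof gives it along the
whole sequence $h=T/n$, and with no non-degeneracy condition on $\sigma$.
\end{Remark}

\begin{Remark}
If only (a) is wanted, even Lemma \ref{moments} can be bypassed, by a pathwise
form of the comparison in \cite{JP12}, Chapter 13. For $|x|\le\eps/2$,
\[
\bigl|(x+y)^2I_{\{|x+y|\le\eps\}}-x^2\bigr|\le2\eps\,(|y|\wedge\eps),
\]
since the left-hand side equals $|y|\,|2x+y|$ if $|y|\le\eps/2$ and never exceeds
$\eps^2$. When $\alpha<1$, \eqref{tail} gives
$\int(|x|\wedge\eps)\,\nu(\dd x)=\int_0^\eps\lambda(u)\,\dd u
\le K\eps^{1-\alpha}\ell$. We may then move the compensator into $a$, so that $L$
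is the sum of its jumps. The paths of $X_0$ are H\"older continuous of every
order below $1/2$, so a.s.\ $\max_i|\Delta_iX_0|\le\eps/2$ for small $h$, and
then
\[
\sum_i|D_i|\le2\eps\sum_{t\le T}(|\Delta L_t|\wedge\eps).
\]
The right-hand side has mean at most $K\eps^{2-\alpha}\ell=\mathrm o(\sqrt h)$.
Now (a) follows from \eqref{classical} and the triangle inequality
\eqref{triangle} below.
\end{Remark}

\section{Choice of the threshold}\label{choice}

For $\alpha\ge1$, Theorem \ref{main}(b) contains part (b) of \cite{CM}, Theorem
3.5. For $\alpha<1$, part (a) of that theorem claims the Gaussian limit on the
whole range \eqref{range}. By Theorem \ref{main}(b) and (c), the claim is false
when
\[
\frac1{2-\alpha/2}<\beta\le\frac1{2-\alpha},
\]
and by Theorem \ref{main}(a) it is true for all the other exponents.

\begin{example}[Brownian motion plus stable jumps, $\alpha=1/2$]
Let $X=W+L$, with $\nu(\dd x)=|x|^{-3/2}\,\dd x$, and take $\beta=3/5$. Since
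$4/7<3/5<2/3$, the hypotheses printed in \cite{CM} for the Gaussian limit hold,
yet $Z_h\to+\infty$ a.s.
\end{example}

The condition $\beta>1/(2-\alpha)$ is not new. The proof in \cite{CM} uses it, in
the form $r_h^{1-\alpha/2}/\sqrt h\to0$, and Section 4 of that paper imposes it
when constructing the tests. It also agrees with \cite{Jac08} and with the rate
found for stable jumps in \cite{Man11}.

The hypothesis $\sigma\not\equiv0$ of \cite{CM} has to be read pathwise, as
$\IQ>0$ a.s. On the event $\{\IQ=0\}$ we have $\IV=0$ and hence $Z_h\ge0$, so
stable convergence to $\mathcal N$ forces this event to be null.

\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma \ref{moments}]
Fix $i$ and drop it from the notation. In this proof, $E$, $P$ and the norms
$\|\cdot\|_q$ are conditional on $\mathcal F_{t_{i-1}}$. Write
$C=\Delta_iX_0=A+B$, where $A$ is the drift integral and $B$ the Brownian
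integral. Then $|A|\le Kh$ and, by the Burkholder inequality,
$\|B\|_q+\|C\|_q\le K_q\sqrt h$ for every $q\ge1$.

\smallskip\noindent\textit{The small jumps.}
Let $u=\eps/4$, let $H$ be the event that $L$ has a jump of modulus greater than
$u$ in $]t_{i-1},t_i]$, and put
\[
S=m-b,\qquad
m=\int_{t_{i-1}}^{t_i}\!\int_{|x|\le u}x\,\tilde\mu(\dd x,\dd t),\qquad
b=h\int_{u<|x|\le1}x\,\nu(\dd x).
\]
Outside $H$ we have $\Delta_iL=S$. Moreover, $S$, $H$ and $\mathcal F_{t_{i-1}}$
are independent. Let $s>0$ be given by
\[
s^2:=E[m^2]=h\eta^2(u)\asymp h\eps^{2-\alpha}.
\]
Since $h\ell/\eps^2\to0$, we have $h=\mathrm o(s)$, $s=\mathrm o(\eps)$ and, by
the Cauchy--Schwarz inequality and \eqref{tail},
$b^2\le h^2\eta^2(1)\lambda(u)\le Kh^2\eps^{-\alpha}\ell=\mathrm o(s^2)$. Also,
$E[m^4]=h\int_{|x|\le u}x^4\,\nu(\dd x)+3s^4\le s^2u^2+3s^4$. Hence
\begin{equation}\label{S}
E[S^2]=(1+\mathrm o(1))s^2,\qquad
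E[S^4]\le(1+\mathrm o(1))s^2\eps^2/16.
\end{equation}
A continuous martingale is orthogonal to a purely discontinuous one, so
$E[BS]=0$. Since $|E[AS]|\le Khs=\mathrm o(s^2)$, it follows that
\begin{equation}\label{gain}
E[(C+S)^2-C^2]=(1+\mathrm o(1))s^2.
\end{equation}

\smallskip\noindent\textit{The exceptional event.}
Define
\[
G=H\cup\{|S|>\eps/2\}\cup\{|C|>\eps/2\}.
\]
Outside $G$ we have $V=C+S$, and $|V|\le\eps$ always. Therefore
\begin{gather}
-2(C^2+S^2)I_G\le V^2-(C+S)^2\le\eps^2I_G,\label{point1}\\
|V-C|\le|S|+(\eps+|C|)I_G.\label{point2}
\end{gather}
Take $q=4/(1-\beta)$. Markov's inequality gives
$P\{|C|>\eps/2\}\le K(h/\eps^2)^{q/2}=Kh^2$ and
$P\{|S|>\eps/2\}\le Kh\eps^{-\alpha}$, while $P(H)\le h\lambda(u)$. Thus
\[
P(G)\le Kp,\qquad\text{where}\quad
p:=h\eps^{-\alpha}\ell=\eps^{2-\alpha}h^{1-\beta}\ell\to0.
\]

\smallskip\noindent\textit{First moment.}
By \eqref{gain} and \eqref{point1},
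$E[D]\le Ks^2+K\eps^2p\le Kh\eps^{2-\alpha}\ell$. For the lower bound, H\"older's
inequality and $p\ge h$ give
\[
E[C^2I_G]\le Khp^{1-1/q}\le Kh\eps^{2-\alpha}\,h^{1-\beta-1/q}\ell
=\mathrm o(s^2).
\]
On $G$, either $H$ occurs, or $|S|>\eps/2$, or $|S|\le\eps/2<|C|$. So, by
independence and \eqref{S},
\[
E[S^2I_G]\le E[S^2]P(H)+\frac4{\eps^2}E[S^4]+K\eps^2h^2
\le\Bigl(\frac14+\mathrm o(1)\Bigr)s^2.
\]
Inserting these two bounds into \eqref{point1} and using \eqref{gain}, we get
$E[D]\ge(\frac12-\mathrm o(1))s^2$. For small $h$, this is at least
$h\eta^2(\eps/4)/3\ge c\,h\eps^{2-\alpha}$.

\smallskip\noindent\textit{Second moment.}
By \eqref{point2}, \eqref{S} and \eqref{range},
\[
\|V-C\|_4\le\|S\|_4+K\eps p^{1/4}+K\|C\|_8\,p^{1/8}
\le K(h\eps^{4-\alpha}\ell)^{1/4}+K\sqrt h\,p^{1/8}=\mathrm o(\sqrt h).
\]
Hence $\|D\|_2\le\|V-C\|_4\,(\|V-C\|_4+2\|C\|_4)=\mathrm o(h)$.
\end{proof}

\noindent\textit{Localization.}
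Let $\tau_k=\inf\{t\le T:|a_t|+|\sigma_t|>k\}$, with $\inf\emptyset=\infty$.
Multiplying $a_t$ and $\sigma_t$ by $I_{\{t<\tau_k\}}$ makes them bounded, keeps
them adapted and cadlag, and changes nothing on $\{\tau_k=\infty\}$. The
probability of this event tends to one as $k\to\infty$, and $c$ does not depend
on $k$. So it suffices to prove Proposition \ref{compare} and Theorem
\ref{main}(b) for bounded coefficients.

\begin{proof}[Proof of Proposition \ref{compare}]
By Lemma \ref{moments}, $\sum_iE[D_i^2]=\mathrm o(h)$. Since martingale
differences are orthogonal,
\[
\hIV-\RV=\sum_iD_i=\sum_iE_{i-1}[D_i]+\mathrm o_P(\sqrt h).
\]
The last sum, divided by $\sqrt h$, lies between $cT\rho_h$ and $K\rho_h\ell$,
which proves \eqref{bias}. The triangle inequality in $\mathbb R^n$ gives
\begin{equation}\label{triangle}
\Bigl|\sqrt{\hIQ}-\sqrt{\RQ}\Bigr|
\le\biggl(\frac1{3h}\sum_iD_i^2\biggr)^{1/2}.
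\end{equation}
The right-hand side tends to zero in probability, so $\hIQ\stackrel P\to\IQ$ by
\eqref{classical}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Here $\rho_h\ell^2\to0$, so Proposition \ref{compare} gives
$(\hIV-\RV)/\sqrt h\stackrel P\to0$ and $\hIQ\stackrel P\to\IQ$. By
\eqref{classical}, the pair $((\hIV-\IV)/\sqrt h,\hIQ)$ then converges stably to
$(\sqrt{2\IQ}\,\mathcal N,\IQ)$. As $\IQ>0$ a.s., we obtain
$Z_h\stackrel{st}{\to}\mathcal N$.

\smallskip
(b) Let $a$ and $\sigma$ be bounded. Put
$w_i=\int_{t_{i-1}}^{t_i}\sigma_t^2\,\dd t\le Kh$ and
\[
\xi_i=\frac{V_i^4}{3h}-\frac{V_i^2-w_i}{\sqrt h},\qquad
\Gamma_h=-\sum_{i=1}^n\xi_i=\frac{\hIV-\IV}{\sqrt h}-\hIQ .
\]
Let $h$ be small. Since $\beta>1/2$, we have $V_i^4\le\eps^4\le h$, and so
\[
\xi_i\le\tfrac13+K\sqrt h\le1,\qquad \xi_i^2\le K(V_i^4/h+h).
\]
We now use $V_i^2=(\Delta_iX_0)^2+D_i$, Lemma \ref{moments} and the It\^o
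isometry. With $A$ and $B$ as in the proof of the lemma, they give
$E_{i-1}[V_i^4]\le Kh^2$ and
\[
E_{i-1}[V_i^2-w_i]=E_{i-1}[D_i]+E_{i-1}[A^2+2AB]
\ge c\,h\eps^{2-\alpha}-Kh^{3/2}.
\]
Because $\mathrm e^x\le1+x+x^2$ for $x\le1$, it follows that
\[
E_{i-1}[\mathrm e^{\xi_i}]\le1+h(K-c\rho_h)\le\mathrm e^{h(K-c\rho_h)}.
\]
Conditioning successively, we obtain
$E[\mathrm e^{-\Gamma_h}]\le\mathrm e^{T(K-c\rho_h)}$. As $\beta(2-\alpha)<1$,
$\rho_h$ grows like a positive power of $n$, so these expectations are summable
in $n$. Hence $\sum_n\mathrm e^{-\Gamma_{T/n}}<\infty$ a.s., and
$\Gamma_h\to+\infty$ a.s. When $\Gamma_h>0$, we have $\hIV>0$, hence $\hIQ>0$,
and the inequality between the arithmetic and geometric means yields
\[
Z_h=\frac{\Gamma_h+\hIQ}{\sqrt{2\hIQ}}\ge\sqrt{2\Gamma_h}\to+\infty
\qquad\text{a.s.}
\]

(c) Here $\rho_h=1$. By \eqref{bias} with $\delta=cT/2$, and then by
\eqref{classical},
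\[
\limsup P\{Z_h<0\}
\le\limsup P\biggl\{\frac{\RV-\IV}{\sqrt h}\le-\frac{cT}2\biggr\}
\le P\biggl\{\sqrt{2\IQ}\,\mathcal N\le-\frac{cT}2\biggr\}<\frac12.\qedhere
\]
\end{proof}

\end{document}
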